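# Optimal Differentially Private Learning of Bayesian Networks in KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, a Bayesian network with $m$ parameters can be learned from $n$ samples to KL divergence $\tilde O(m/n)$, whatever its graph. We show that under differential privacy (DP) the graph matters, and we determine how. For every network of bounded in-degree whose variables take at least three values, the minimax risk is $\tilde\Theta(\Lambda/(\varepsilon n))$, where $\Lambda$ is the largest weight of a packing of directed trees in the graph. For fixed alphabets, a tree on $s$ vertices weighs $s^{3/2}$ under approximate DP and $s^2$ under pure DP. The upper bounds are attained in polynomial time, and the lower bounds hold for learners that may output any distribution. We also determine the rates for every binary forest and for trees of unknown structure.

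## 1. Introduction

The Kullback–Leibler (KL) divergence, or excess log-loss, is the classical criterion for learning a Bayesian network [1, 2]. Its non-private rate is governed by the number of parameters. For tree-structured distributions, this remains true when the tree is unknown [3].

Bayesian networks also underlie widely used methods for private synthetic data [4, 5]. With $d$ variables, these methods add noise of order $d/\varepsilon$ or $\sqrt d/\varepsilon$ to every count. The resulting KL guarantee exceeds the non-private rate by a polynomial factor in $d$. In total variation distance, that factor is avoidable [9]. To our knowledge, it has been open whether it is avoidable in KL divergence.

We show that the answer depends on how far the influence of one variable can reach. A rare value at one vertex can switch $s$ of its descendants to separate rows of their tables. If this happens with probability $\pi$, ignoring those rows costs $\pi$ in total variation but about $\pi s$ in KL divergence. Privacy hides the rows until $\pi$ is about $\sqrt s/(\varepsilon n)$, or $s/(\varepsilon n)$ under pure DP. Our main theorem says that disjoint copies of this obstruction account for the entire cost of privacy.

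#### Problem Statement

A learner receives $n$ independent records from an unknown Bayesian network $P$ on a graph $G$. It must privately release a distribution $Q$. We ask for the smallest worst-case value of $\mathbb E\,\mathrm{KL}(P\|Q)$, as a function of $G$.

#### Contributions

i) We determine this value, up to logarithmic factors, for every graph of bounded in-degree with alphabets of size at least three (Theorem 5.2).

ii) We determine it for every forest of binary variables, where a different graph parameter appears (Theorem 6.1).

iii) We determine it for trees of unknown structure (Theorem 7.1).

Each result covers both pure and approximate DP and comes with a polynomial-time learner. The table gives $\varepsilon n$ times the risk, up to logarithms. Variables take three values unless stated otherwise, and each vertex has its own table.

| Network | Approximate DP | Pure DP |
|---|---|---|
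| Complete binary tree, edges toward the root | $d$ | $d$ |
| Same tree, edges away from the root | $d^{3/2}$ | $d^2$ |
| Markov chain with two states | $d$ | $d$ |
| Markov chain with three states | $d^{3/2}$ | $d^2$ |
| Naive Bayes or an unknown tree, even with binary variables | $d^{3/2}$ | $d^2$ |

Sections 2 and 3 cover background and earlier work. Section 4 gives the mechanism and a lower-bound tool. Sections 5 to 7 prove the three results, and Section 8 states what remains open.

## 2. Preliminaries

Let $G$ be a directed acyclic graph on $1,\dots,d$, in topological order, with maximum in-degree $r$. Variable $x_v$ takes $k_v\ge2$ values. A Bayesian network on $G$ is a distribution $P(x)=\prod_vP(x_v\mid x_{\mathrm{pa}(v)})$.

A *row* $(v,a)$ is an assignment $a$ to the parents of $v$, and $P(a)$ is its probability. An *entry* $(v,a,c)$ also specifies a value $c$ of $x_v$, and its *mass* is $P(a)P(c\mid a)$. Vertex $v$ has $m_v=k_v\prod_{u\in\mathrm{pa}(v)}k_u$ entries, and $m=\sum_vm_v$. For two networks on $G$,

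$$\mathrm{KL}(P\|Q)=\sum_{(v,a)}P(a)\,\mathrm{KL}\big(P(\cdot\mid a)\,\|\,Q(\cdot\mid a)\big).\tag{1}$$

We call each summand the *cost* of its row. An *out-tree* is a subgraph that is a rooted tree with edges directed away from the root. It may be a single vertex. Every vertex counts as its own descendant.

**Definition 2.1 (Differential privacy [6]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ by replacing one record.

Throughout, $0<\varepsilon<1$, and we treat two cases together:

- **Pure DP:** $\delta=0$. Set $\gamma=1$ and $L=\ln(8mn)$.
- **Approximate DP:** $0<\delta\le1/(24n)$. Set $\gamma=1/2$ and $L=\ln(8mn/\delta)$.

The letters $C,C_0,C_1$ denote sufficiently large absolute constants.

**Definition 2.2 (Private risk).** Let $\mathcal R(G)=\inf_{\mathcal A}\sup_P\mathbb E\,\mathrm{KL}(P\|\mathcal A(S))$. Here $S\sim P^n$, $P$ ranges over networks on $G$, and $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms that output arbitrary distributions.

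We use the Laplace, Gaussian and exponential mechanisms and the composition theorems from [6], together with two further results.

**Lemma 2.3 (Finner [7]).** Let $F_1,\dots,F_N\ge0$ be functions of independent variables, each of which is an argument of at most $s$ functions. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^s)^{1/s}$.

**Theorem 2.4 (Hopkins, Kamath and Majid [8]).** Consider distributions on $\mathbb R^D$ with covariance at most $I$ and mean of norm at most $\rho$, where $\rho\ge2$. A polynomial-time $(\varepsilon,0)$-DP algorithm estimates the mean within Euclidean distance $\alpha$, with failure probability $\beta\le1/2$, from

$$\tilde O\Big(\frac{D+\log(1/\beta)}{\alpha^2\varepsilon}+\frac{D\log\rho\,\log(1/\beta)}{\varepsilon}\Big)$$

samples.

## 3. Learning Bayesian Networks

#### Non-private learning

Bhattacharyya, Gayen, Price and Vinodchandran [3] obtain nearly linear sample complexity in KL divergence, both for a known graph and for an unknown tree. We will use their conditional independence test.

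**Theorem 3.1 ([3, Theorem 1.3]).** Let $X,Y,Z$ take $k$ values each, and let $\hat I$ denote empirical information from $n$ samples. There are an absolute constant $c_*\in(0,1)$ and a value $\zeta=k^3\,\mathrm{polylog}(kn/\beta)/n$ such that, with probability $1-\beta$:

- if $I(X;Y|Z)=0$, then $\hat I(X;Y|Z)<\zeta$;
- if $I(X;Y|Z)\ge\zeta$, then $\hat I(X;Y|Z)>c_*I(X;Y|Z)$.

#### Noisy tables

PrivBayes [4] and the spanning-tree method of [5] calibrate noise to global sensitivity. After smoothing, a routine analysis gives KL error $\tilde O(md^\gamma/(\varepsilon n))$ on a known graph. We improve this by up to a factor $d^\gamma$ and identify the graphs on which no improvement is possible. Lower bounds for private spanning trees [14, 15] concern worst-case edge weights, so they do not settle the question for samples from a tree model.

#### Private distribution learning

Hypothesis selection [9], applied to a cover, learns any network to total variation $\alpha$ from $\tilde O(m/\alpha^2+m/(\alpha\varepsilon))$ samples. Efficient learners for product distributions were given by Kamath, Li, Singhal and Ullman [10] and, under pure DP, by Singhal [11]. Our mechanism uses the recursive rescaling of [10] and, like [11], ends with Theorem 2.4.

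Zhang et al. [12] study private parameter and structure recovery for Markov random fields. Ye, Feldman and Talwar [13] study private KL estimation of one categorical variable.

#### Lower bounds

We use fingerprinting [16] in its score form [17], and an information version of the packing argument [18]. Confining a hard instance to a small fraction of the records is standard in that literature. The effect of rare long sequences on non-private KL error is noted in [20]. What is new here is the graph characterization, including the decompositions under which the upper and lower bounds meet.

## 4. Rescaled Counts

The mechanism estimates the probabilities of many events, giving each event noise adapted to its own probability. It works when the events rarely occur in large bursts.

**Definition 4.1 (Locality).** A random vector $y\in\{0,1\}^J$ with mean $p$ is *$s$-local* if:

(i) $\Pr[\langle f,y\rangle>C_0t^2(\langle f,p\rangle+s)]\le(|J|+1)e^{-t}$ for all $f\in[0,1]^J$ and $t\ge1$;

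(ii) $\mathrm{Var}\langle f,y\rangle\le C_0s\sum_jf_j^2p_j$ for all $f\in\mathbb R^J$.

Assume $|J|\le m$ and $s\ge1$. Let $T=\lceil\log_2n\rceil$. The mechanism uses $T+1$ disjoint batches of $b$ records, with parameters

$$\tau=\frac{L^{C_1}s^\gamma}{\varepsilon b},\qquad R=400\,C_0L^2\Big(|J|+\frac s\tau\Big).$$

**Algorithm 1: Rescaled Counts**

A *round* takes a fresh batch and the current scales $q_j$. It replaces by zero every vector with $\sum_jy_j/q_j>R$, computes the average $\bar y$, and returns

$$\hat p_j=\bar y_j+\frac{2(q_jR)^\gamma}{\varepsilon b}Z_j.$$

The $Z_j$ are independent. They are standard Laplace if $\delta=0$ and $N(0,2\ln(2/\delta))$ otherwise.

1. Set $q_j=1+\tau$ for all $j$.
2. Repeat $T$ times: run a round, then set $q_j\leftarrow\max\{\tau,\hat p_j+q_j/4\}$.
3. If $\delta>0$, run one more round. If $\delta=0$, apply Theorem 2.4 to the vectors $(y_j/\sqrt{C_0sq_j})_j$ of the last batch, with $\alpha^2=|J|\tau/(C_0s)$, and undo the scaling.
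4. Return $q$ and the last estimate $\hat p$, clipped to $[0,1]^J$.

### 4.1. Privacy Guarantees

**Theorem 4.2.** Algorithm 1 is $(\varepsilon,\delta)$-DP on all inputs. So is any adaptive sequence of calls on disjoint batches.

*Proof.* See Appendix A.1.

### 4.2. Utility Analysis

**Theorem 4.3.** Suppose $y$ is $s$-local and $\varepsilon b\ge|J|L^{C_1}$. With probability at least $1-(mn)^{-3}$,

$$p_j\le q_j\le2p_j+2\tau\quad\text{for all }j,\qquad\sum_j\frac{(\hat p_j-p_j)^2}{p_j+\tau}\le2|J|\tau.$$

*Proof.* See Appendix A.2.

The next lemma turns these estimates into tables.

**Lemma 4.4.** Let a row have entry masses $p_c$, with estimates $\hat p_c\ge0$. Let $\tau\ge1/n$ and $Q(c\mid a)\propto\hat p_c+\tau$. The cost of the row is at most

$$O(L)\sum_c\Big(\frac{(\hat p_c-p_c)^2}{p_c+\tau}+\tau\Big).$$

*Proof.* Write $\tilde p_c=\hat p_c+\tau$, $A=\sum_cp_c$ and $\tilde A=\sum_c\tilde p_c$. Since $A\ln(A/\tilde A)\ge A-\tilde A$, the cost is

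$$\sum_cp_c\ln\frac{p_c}{\tilde p_c}-A\ln\frac A{\tilde A}\le\sum_c\Big(p_c\ln\frac{p_c}{\tilde p_c}-p_c+\tilde p_c\Big).$$

For $0\le z\le n$ we have $z\ln z-z+1\le(5+4\ln n)(\sqrt z-1)^2$. For $z\le4$ this follows from $\ln\sqrt z\le\sqrt z-1$, and for $z\ge4$ from $z\le4(\sqrt z-1)^2$. Apply it with $z=p_c/\tilde p_c$, and use

$$(\sqrt{p_c}-\sqrt{\tilde p_c})^2\le\frac{2(\hat p_c-p_c)^2+2\tau^2}{p_c+\tau}.\qquad∎$$

Every learner below ends by mixing each row with the uniform distribution, with weight $1/n$. This adds at most $2d/n$ to the divergence and bounds it by $O(dL)$ on every run. We may therefore ignore failure events of probability $O(1/(dn))$.

### 4.3. Limits of Private Estimation

Start from a network on $G$ and choose disjoint pairs of entries. Pair $j$ lies in a single row $(v_j,a_j)$ of positive probability. It consists of values $c_j,c'_j$ with conditional probabilities $0<\mu_j\le\mu'_j$. For $\theta_j\in[-1,1]$, change these probabilities to

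$$\mu_j(1+\theta_j/2)\qquad\text{and}\qquad\mu'_j-\mu_j\theta_j/2.$$

Call the resulting network $P_\theta$.

The score $\sigma_j(x)=\partial_{\theta_j}\ln P_\theta(x)$ vanishes unless $x$ uses an entry of pair $j$. Under $P_\theta$,

$$|\sigma_j|\le1,\qquad\mathbb E\sigma_j=0,\qquad\mathbb E\sigma_j^2\le\mathbb E|\sigma_j|=P_\theta(a_j)\mu_j.$$

The scores are orthogonal: those at one vertex have disjoint supports, and those at different vertices are martingale differences.

**Lemma 4.5 (Hidden groups).** Partition the pairs into groups. Give each pair a weight $w_j>0$, and let $W_J=\sum_{j\in J}w_j$. Suppose that $P_\theta(a_j)\mu_j\ge\rho_Jw_j$ for all $\theta$ and all $j\in J$. Suppose also that each group $J$ satisfies one of the following conditions.

(a) For all $\theta$ and all $\beta\in[-1,1]^J$,
$$\mathbb E_{P_\theta}\Big|\sum_{j\in J}w_j\beta_j\sigma_j\Big|\le\frac{W_J}{24\varepsilon n}.$$

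(b) We have $\delta=0$ and $P_\theta=(1-\pi)P^0+\pi P^1$, where $P^0$ does not depend on $(\theta_j)_{j\in J}$ and
$$\pi\le\frac{W_J^2}{288\,\varepsilon n\sum_{j\in J}w_j^2}.$$

Then $\mathcal R(G)\ge\frac1{144}\sum_J\rho_JW_J$.

*Proof.* See Appendix A.3.

## 5. Application — Networks on a Known Graph

### 5.1. Problem Statement

The learner knows $G$. Nothing is assumed about the tables.

**Definition 5.1 (Out-tree weight).** Let

$$\Lambda_\gamma(G)=\max\sum_i|B_i|^{1+\gamma}\min_{v\in B_i}m_v.$$

The maximum is over vertex-disjoint out-trees $\mathcal T_i$ of $G$ and nonempty vertex sets $B_i\subseteq\mathcal T_i$.

We always have $m\le\Lambda_\gamma\le md^\gamma$. For bounded alphabets and in-degrees, $\Lambda_\gamma$ is within a constant factor of $\max\sum_i|\mathcal T_i|^{1+\gamma}$.

**Theorem 5.2.**

(i) If $\varepsilon n\ge mL^C$, a polynomial-time $(\varepsilon,\delta)$-DP learner outputs a network on $G$ with expected KL divergence at most $L^C\Lambda_\gamma(G)/(\varepsilon n)$.

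(ii) If all $k_v\ge3$ and $\varepsilon n\ge\Lambda_\gamma(G)$, then $\mathcal R(G)=\Omega\big(6^{-r}\Lambda_\gamma(G)/(\varepsilon n)\big)$.

### 5.2. Private Mechanism and Sensitivity Analysis

We split the vertices into a few classes, so that no vertex has too many descendants in any one class.

**Lemma 5.3.** In polynomial time, the vertices can be partitioned into $O(L^2)$ classes $U$, each with a number $s_U$, such that:

- every vertex of $G$ has at most $s_U$ descendants in $U$;
- $s_U^\gamma\sum_{v\in U}m_v\le4\Lambda_\gamma(G)$.

*Proof.* Treat each set $V_M=\{v:M\le m_v<2M\}$ separately, where $M$ is a power of two. Begin with all vertices of $G$ uncovered. Choose the vertex $u_i$ with the most uncovered descendants in $V_M$. Let $\mathcal T_i$ consist of all its uncovered descendants, set $B_i=\mathcal T_i\cap V_M$, and cover $\mathcal T_i$. Continue until $V_M$ is covered.

The covered set is closed under taking descendants. Hence every path from $u_i$ to a vertex of $\mathcal T_i$ stays inside $\mathcal T_i$. The sets $\mathcal T_i$ are therefore spanned by vertex-disjoint out-trees.

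For each power of two $s$, let $U$ be the union of the $B_i$ with $s/2<|B_i|\le s$, and put $s_U=s$. When the first of these sets was chosen, all of $U$ was uncovered. The greedy rule then gives the first property. For the second, summing over the same sets,

$$s^\gamma\sum_{v\in U}m_v\le\sum_i(2|B_i|)^\gamma\cdot2M|B_i|\le4\Lambda_\gamma(G).\qquad∎$$

**Lemma 5.4.** If every vertex has at most $s$ descendants in $U$, then the indicators of the entries at $U$ are $s$-local under every network on $G$. Under an arbitrary distribution, they are $|U|$-local.

*Proof.* Generate each $x_u$ from its parents and an independent seed. Let $Y_v=\sum_{j\text{ at }v}f_jy_j$. The seed of $u$ affects $Y_v$ only when $v$ is a descendant of $u$. Thus $(Y_v)_{v\in U}$ is a read-$s$ family in the sense of [19].

A record uses exactly one entry at $v$. For $f\in[0,1]^J$ we therefore have $Y_v\in[0,1]$, and Lemma 2.3 gives

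$$\mathbb Ee^{\langle f,y\rangle/s}\le\prod_v(\mathbb Ee^{Y_v})^{1/s}\le e^{2\langle f,p\rangle/s}.$$

So $\Pr[\langle f,y\rangle>2\langle f,p\rangle+st]\le e^{-t}$, which implies condition (i).

For condition (ii), expand each $Y_v$ in Hoeffding's orthogonal decomposition over sets of seeds. A nonempty set occurs in at most $s$ of the expansions. Cauchy–Schwarz gives

$$\mathrm{Var}\sum_vY_v\le s\sum_v\mathrm{Var}\,Y_v\le s\sum_jf_j^2p_j.$$

For an arbitrary distribution, use the whole record as a single seed. ∎

*Proof of Theorem 5.2(i).* Run Algorithm 1 on the entries of each class $U$, with locality $s_U$ and separate batches of size $b=\Omega(n/L^3)$. Form the tables as in Lemma 4.4. Theorem 4.2 gives privacy. By Theorem 4.3 and Lemma 4.4, the rows of $U$ cost at most

$$O(L)\cdot\frac{L^{C_1}s_U^\gamma}{\varepsilon b}\sum_{v\in U}m_v\le\frac{L^{O(1)}\Lambda_\gamma(G)}{\varepsilon n}.$$

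Sum over the classes and apply (1). ∎

### 5.3. Lower Bound

*Proof of Theorem 5.2(ii).* Take $\mathcal T_i$ and $B_i$ attaining $\Lambda_\gamma(G)$. Divide each alphabet into $\lfloor k_v/2\rfloor$ *low* values and $h_v=\lceil k_v/2\rceil\ge2$ *high* values. Define a network as follows.

- Vertices outside the trees are low.
- The root of $\mathcal T_i$ is high with probability $\pi_i$, regardless of its parents.
- Any other vertex of $\mathcal T_i$ is high exactly when its parent in $\mathcal T_i$ is high.
- Each variable is uniform within its low or high set.

Thus each tree is entirely high or entirely low, independently of the others.

Call a row of $v\in B_i$ *good* if the parents of $v$ in $\mathcal T_i$ are high and its other parents are low. Let $N_v$ be the number of good rows. In each good row, choose $\lfloor h_v/2\rfloor$ disjoint pairs of high values. The number of pairs at $v$ satisfies

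$$M_v=N_v\lfloor h_v/2\rfloor\ge\frac{N_vh_v}3\ge\frac{m_v}{6\cdot3^r}.$$

Give each of them weight $1/M_v$. The pairs at $B_i$ form a group $J_i$ of total weight $|B_i|$. Set

$$M^{(i)}=\min_{v\in B_i}M_v,\qquad\pi_i=\frac{M^{(i)}|B_i|^\gamma}{288\,\varepsilon n}.$$

The assumption on $n$ gives $\sum_i\pi_i\le1/2$.

The perturbations do not change the law of the set of high trees. Given that set and all earlier variables, every value in the appropriate part of an alphabet has at least half its uniform probability. With probability at least $1/2$, all trees other than $\mathcal T_i$ are low. Hence, for a pair $j$ at $v\in B_i$,

$$P_\theta(a_j)\mu_j\ge\frac{\pi_i}{2^{r+1}N_vh_v}\ge\frac{\pi_i}{6\cdot2^r}\,w_j.$$

At a root, the factor $\pi_i$ comes from $\mu_j$. Elsewhere it comes from $P_\theta(a_j)$.

Suppose $\gamma=1/2$. The scores of $J_i$ vanish unless $\mathcal T_i$ is high, and $\sum_{j\text{ at }v}\mathbb E\sigma_j^2\le\pi_i$. By Cauchy–Schwarz and orthogonality,

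$$\mathbb E\Big|\sum_{j\in J_i}w_j\beta_j\sigma_j\Big|\le\Big(\pi_i\sum_{v\in B_i}\frac{\pi_i}{M_v^2}\Big)^{1/2}\le\frac{\pi_i\sqrt{|B_i|}}{M^{(i)}}=\frac{|B_i|}{288\,\varepsilon n}.$$

So condition (a) of Lemma 4.5 holds.

Suppose $\gamma=1$. Let $P^0$ be the law of a record given that $\mathcal T_i$ is low. It does not depend on the parameters of $J_i$. Since $\sum_{j\in J_i}w_j^2\le|B_i|/M^{(i)}$, condition (b) holds.

In both cases,

$$\mathcal R(G)\ge\sum_i\frac{\pi_i|B_i|}{864\cdot2^r}=\Omega\Big(\frac{\Lambda_\gamma(G)}{6^r\varepsilon n}\Big).\qquad∎$$

## 6. Application — Binary Forests

### 6.1. Problem Statement

The preceding construction uses one variable both to pass on a rare signal and to carry a fresh random bit. A binary variable cannot do both, and this changes the rate.

Let $G$ be a forest of out-trees with binary variables. Partition each component into directed paths by continuing each internal vertex into a child of greatest height. This is the standard long-path decomposition. Let $\ell_1^K\ge\ell_2^K\ge\cdots$ be the numbers of vertices on the paths of component $K$. Define

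$$\Gamma_\gamma(G)=\sum_K\max_i\ i^{1+\gamma}\ell_i^K.$$

This equals $d$ for a chain and is $\Theta(d^{1+\gamma})$ for a star.

**Theorem 6.1.**

(i) If $\varepsilon n\ge dL^C$, a polynomial-time $(\varepsilon,\delta)$-DP learner has expected KL divergence at most $L^C\Gamma_\gamma(G)/(\varepsilon n)$.

(ii) If $\varepsilon n\ge\Gamma_\gamma(G)$, then $\mathcal R(G)=\Omega(\Gamma_\gamma(G)/(\varepsilon n))$.

### 6.2. Private Mechanism and Sensitivity Analysis

All batches have size $b=\Omega(n/L^3)$. Use one batch to release the $2\times2$ marginal of every edge by the Laplace mechanism. On each edge, select the cell with the largest estimate. With high probability, every selected cell has mass at least $1/5$. Working down from the roots, rename values so that parent and child agree in each selected cell.

A *switch* in row $(v,a)$ is the outcome $x_v\ne a$. Write $\mu_{v,a}$ for its conditional probability. Give each root a dummy parent fixed at $0$, and set $\mu_{v,1}=0$ there. Define

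$$\kappa_v=\max(\mu_{v,0},\mu_{v,1}),\qquad\lambda_v=1-\mu_{v,0}-\mu_{v,1}.$$

The renaming ensures $\min(\mu_{v,0},\mu_{v,1})\le4/5$. If $\lambda_v\ge0$, then $\lambda_v\le1-\kappa_v$. Otherwise $|\lambda_v|\le4/5$. In both cases,

$$|\lambda_v|\le1-\kappa_v/5.\tag{2}$$

**Lemma 6.2.** Take at most $s$ paths from each component. For some of their rows $j=(v,a)$, let $y_j$ be an indicator determined by $x_{\mathrm{pa}(v)}$, $x_v$ and an independent coin. Suppose that $y_j$ vanishes unless $x_{\mathrm{pa}(v)}=a$, and that its conditional probability in that row is $\eta_j\le6\kappa_v$. Then $y$ is $s$-local.

*Proof.* First consider one path, with vertices numbered $1,\dots,\ell$ and with $x_0$ the parent of its first vertex. Let $Y=\sum f_jy_j$ over its rows, with $f_j=\eta_j=0$ on omitted rows. We will use the telescoping bound

$$\sum_w\xi_w\prod_{u<w}(1-\xi_u)\le1\qquad(0\le\xi_u\le1),\tag{3}$$

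which also holds with the order reversed.

*Tails.* Let $f_j\in[0,1]$. Let $H_v(a)$ be the expected contribution of the vertices after $v$, given $x_v=a$. By (2) and (3),

$$|H_v(1)-H_v(0)|\le\sum_{w>v}6\kappa_w\prod_{v<u<w}|\lambda_u|\le30.$$

Since $\mathbb EH_v(x_v)\le\mathbb EY$, the expected remaining contribution is always at most $A=\mathbb EY+30$. Each vertex contributes at most one. Applying Markov's inequality each time the partial sum reaches a multiple of $2A+1$ gives $\Pr[Y\ge i(2A+1)]\le2^{-i}$.

Take a union bound over the paths. Except with probability $|J|e^{-t}$, each component contributes at most $A'=O(t(\langle f,p\rangle+s))$. Components are independent. By a Chernoff bound, their contributions truncated at $A'$ sum to at most $2\langle f,p\rangle+A't$, except with probability $e^{-t}$. This proves condition (i).

*Variance.* Now let $f$ be real. On one path, $Y$ is a martingale of variance at most $\sum f_j^2p_j$, plus $D_0+D_1$, where

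$$D_a=\sum_vf_{v,a}\eta_{v,a}\mathbf 1[x_{v-1}=a].$$

For $v\le w$, the absolute covariance of the indicators at $v$ and $w$ is at most $\Pr[x_{v-1}=a]\prod_{v\le u<w}|\lambda_u|$. It is also at most $\Pr[x_{w-1}=a]$, and hence at most the geometric mean of these two bounds.

Put $z_v=|f_{v,a}|\sqrt{p_{v,a}}$. The $(v,w)$ term of $\mathrm{Var}\,D_a$ is then at most

$$6z_vz_w\sqrt{\kappa_v\kappa_w}\prod_{v\le u<w}\Big(1-\frac{\kappa_u}{10}\Big)\le3(z_v^2\kappa_w+z_w^2\kappa_v)\prod_{v\le u<w}\Big(1-\frac{\kappa_u}{10}\Big).$$

Summing with (3) gives $\mathrm{Var}\,Y=O(\sum f_j^2p_j)$. Adding $s$ paths loses at most a factor $s$, and variances add across components. This proves condition (ii). ∎

*Proof of Theorem 6.1(i).* For each power of two $s$, let $U_s$ contain the paths with index in $(s/2,s]$ from every component. With $i=\lfloor s/2\rfloor+1$, component $K$ contributes at most $s\ell_i^K$ vertices. Hence

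$$|U_s|s^\gamma\le4\Gamma_\gamma(G).\tag{4}$$

Run Algorithm 1 on the switch events of $U_s$, as Lemma 6.2 permits. For a given row, let $p$ be its switch mass and let $q,\hat p$ be the outputs.

If $q<8\tau$, assign switch probability $1/n$. The row costs at most $p\ln n+2/n=O(L\tau)$.

Every other row has $p\ge3\tau$ and $p\le q\le3p$. For such a row, define a *probe* event: the record visits the row, does not switch, and an independent coin of bias $\nu$ lands heads. Let $p'$ be its probability. Start with $\nu=2^{-T}$, so that $p'\le p$.

Run Algorithm 1 on the probes with fresh batches, obtaining $q'$ and $\hat p'$. A row stops if $q'\ge q$ or $\nu=1$. Otherwise it doubles $\nu$ and enters the next call. There are at most $T+1$ calls. Doubling occurs only when $p'\le q'<3p$, so $p'\le6p$ throughout. Lemma 6.2 therefore applies to every call.

If a row stops with $\nu=1$, both of its entry masses have been estimated, and we use Lemma 4.4.

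Otherwise $q'\ge q$, which gives $p'\ge\max(3\tau,p/3)$ and $q'\le3p'$. Project $\hat p$ onto $[q/3,q]$ and $\hat p'$ onto $[q'/3,q']$. This does not increase either error. Assign switch odds $\nu\hat p/\hat p'$.

The true odds are $\nu p/p'$. The error $\Delta$ in the log-odds therefore satisfies

$$|\Delta|\le2\ln3,\qquad|\Delta|\le\frac{3|\hat p-p|}p+\frac{3|\hat p'-p'|}{p'}.$$

Taylor's theorem for the Bernoulli log-partition function bounds the cost of the row by

$$O(p\Delta^2)=O\Big(\frac{(\hat p-p)^2}{p+\tau}+\frac{(\hat p'-p')^2}{p'+\tau}\Big).$$

By Theorem 4.3, the rows of $U_s$ cost $O(L^2|U_s|\tau)$ in total. Apply (4) and sum over $s$. Each record enters one private computation, so the learner is $(\varepsilon,\delta)$-DP. ∎

### 6.3. Lower Bound

*Proof of Theorem 6.1(ii).* We apply Lemma 4.5 with unit weights and one group per component.

For an isolated vertex, use one pair with $\mu=1/(24\varepsilon n)$. Condition (a) holds, and the group contributes $\Omega(1/(\varepsilon n))$.

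For any other component $K$, choose $i$ maximizing $i^{1+\gamma}\ell_i^K$. Let $h=\max(1,\lfloor\ell_i^K/2\rfloor)$. Mark the last $h$ vertices of each of the $i$ longest paths. The top of each marked segment has height $h-1$. It is therefore not the root and has no marked proper ancestor.

Let the root equal $1$ with probability $\pi=hi^\gamma/(288\varepsilon n)$. Other unmarked vertices copy their parents. A marked vertex equals $0$ if its parent does, and otherwise equals $0$ with probability $(1+\theta_j/2)/(4h)$.

This defines $ih$ pairs with $\mu_j=1/(4h)$. Their rows have probability between $\pi/2$ and $\pi$, so we may take $\rho_J=\pi/(8h)$.

The scores vanish unless the root is $1$. If $\gamma=1/2$, Cauchy–Schwarz bounds the expectation in condition (a) by $\pi\sqrt i/2\le ih/(24\varepsilon n)$. If $\gamma=1$, condition (b) holds with $P^0$ the law given that the root is $0$. In both cases, the component contributes

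$$\Omega(\pi i)=\Omega\big(i^{1+\gamma}\ell_i^K/(\varepsilon n)\big).\qquad∎$$

## 7. Application — Chow–Liu Trees

### 7.1. Problem Statement

Now $P$ is a network on an unknown tree $\mathcal T^*$. It has $d\ge2$ variables with $k\ge2$ values each. We use $m=k^2d$ in the definition of $L$.

**Theorem 7.1.** If $\varepsilon n\ge k^2dL^C$, a polynomial-time $(\varepsilon,\delta)$-DP learner has expected KL divergence at most

$$L^C\Big(\frac{k^2d^{1+\gamma}}{\varepsilon n}+\frac{k^3d}n\Big).$$

If $\varepsilon n\ge k^2d^{1+\gamma}$, every $(\varepsilon,\delta)$-DP learner has worst-case risk $\Omega(k^2d^{1+\gamma}/(\varepsilon n))$.

The bounds match up to logarithms whenever $k\le d^\gamma/\varepsilon$, and also for every fixed alphabet. Thus the nearly linear KL sample complexity of [3] cannot be attained privately.

### 7.2. Private Mechanism and Sensitivity Analysis

Use half the sample to compute empirical mutual informations $\hat I$. Each has sensitivity $O(\ln n/n)$. As in [5], build a tree $\mathcal T$ in $d-1$ steps. At each step, the exponential mechanism selects an edge joining two components.

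By basic or advanced composition, this can be made $(\varepsilon,\delta)$-DP so that, with high probability, every selected edge is within $\eta=L^{O(1)}d^\gamma/(\varepsilon n)$ of the best available one. At step $i$, one of the $i$ heaviest edges of $\mathcal T^*$ is available. Summing gives

$$\hat I(\mathcal T^*)-\hat I(\mathcal T)\le d\eta.$$

We now follow the exchange argument of [3]. The edges of $\mathcal T\setminus\mathcal T^*$ can be matched to those of $\mathcal T^*\setminus\mathcal T$ so that each edge $WZ$ is matched to an edge $XY$ on its path in $\mathcal T^*$. With the vertices in the order $W,X,Y,Z$,

$$I(X;Y)-I(W;Z)=I(X;Y|Z)-I(X;Z|Y)+I(Z;X|W)-I(Z;W|X).$$

The same identity holds for $\hat I$. Under $P$, the two subtracted terms vanish. Theorem 3.1, applied to all triples, gives

$$\hat I(X;Y)-\hat I(W;Z)\ge c_*\big(I(X;Y)-I(W;Z)\big)-4\zeta.$$

Hence $I(\mathcal T^*)-I(\mathcal T)=O(d\eta+d\zeta)$.

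For a network $Q$ on $\mathcal T$, the divergence $\mathrm{KL}(P\|Q)$ equals this difference plus the row costs on $\mathcal T$ [3, Lemma 3.3]. By Lemma 5.4, the entries of $\mathcal T$ are $d$-local. On the other half of the sample, Algorithm 1 and Lemma 4.4 give total row cost $L^{O(1)}k^2d^{1+\gamma}/(\varepsilon n)$. This proves the upper bound.

### 7.3. Lower Bound

Reveal to the learner that the tree is a fixed star. Apply Theorem 5.2(ii) if $k\ge3$, and Theorem 6.1(ii) if $k=2$. This completes the proof of Theorem 7.1. ∎

## 8. Conclusion

For log-loss, the cost of privacy in a Bayesian network depends on the reach of rare events as well as on the number of parameters. On chains with three states, on stars and on unknown trees, noise calibrated to global sensitivity already gives the optimal rate. When every vertex has few descendants, rescaling removes the polynomial overhead.

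Three gaps remain. We have not optimized the logarithmic factors. The lower bound of Theorem 5.2 loses a factor $6^r$ when the in-degree grows. Finally, for networks that contain binary variables but are not binary forests, Theorem 5.2(i) applies, but we have not determined the optimal rate.

## Appendix A. Proofs for Section 4

### A.1. Privacy proof

Fix all earlier outputs, so that $q$ is fixed. After truncation, $(y_j/q_j)_j$ has $\ell_1$ norm at most $R$, and $(y_j/\sqrt{q_j})_j$ has $\ell_2$ norm at most $\sqrt R$. Their batch averages have sensitivities at most $2R/b$ and $2\sqrt R/b$. A round is therefore a Laplace or Gaussian mechanism followed by rescaling.

The algorithm of Theorem 2.4 is private on all inputs. Each record belongs to one batch, and later steps depend on that batch only through its private output. ∎

### A.2. Utility proof

Suppose that $q_j\ge\max(p_j,\tau)$ at the start of a round. The new batch is independent of $q$. Apply Definition 4.1(i) with $f_j=\tau/q_j$ and $t=20L$. Since $\langle f,p\rangle\le\tau|J|$, no record is truncated, except with probability $b(m+1)e^{-20L}$.

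Each of the following bounds fails with probability at most $e^{-20L}$ per coordinate. Since $\tau\ge L^{C_1}/b$, Bernstein's inequality gives

$$|\bar y_j-p_j|=O\big(\sqrt{p_jL/b}+L/b\big)\le\sqrt{q_j\tau}/8.$$

Under approximate DP, the squared noise is at most

$$O(L^4)\,q_j\,\frac{|J|+s/\tau}{(\varepsilon b)^2}=O(L^{4-2C_1})\,q_j\tau\le q_j\tau/64.$$

Under pure DP, the absolute noise is at most

$$O(L^3)\,q_j\,\frac{|J|+s/\tau}{\varepsilon b}=O(L^{3-C_1})\,q_j\le q_j/8.$$

In both cases $|\hat p_j-p_j|\le q_j/4$. The updated scale therefore lies between $\max(p_j,\tau)$ and $\max(\tau,p_j+q_j/2)$. By induction, after $i$ rounds it is at most $2p_j+\tau+2^{-i}$. Since $2^{-T}\le\tau$, the first claim follows.

For the second claim, it suffices to show $\sum_j(\hat p_j-p_j)^2/q_j\le|J|\tau$. Under approximate DP, this follows from the bounds above for the last round.

Under pure DP, Definition 4.1(ii) shows that the scaled vectors have covariance at most $I$. Their mean has norm at most $\sqrt{|J|}$. With $\beta=e^{-20L}$, Theorem 2.4 requires

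$$L^{O(1)}\Big(\frac s{\tau\varepsilon}+\frac{|J|}\varepsilon\Big)\le L^{O(1)-C_1}b\le b$$

samples, and its guarantee is the desired inequality. Clipping does not increase any error. A union bound over the rounds finishes the proof. ∎

### A.3. Hidden groups proof

Draw the $\theta_j$ independently and uniformly from $[-1,1]$. Let $Q$ be the learner's output on $S\sim P_\theta^n$.

*Reduction to parameter estimation.* The output need not be a network on $G$, so define

$$\bar Q_{v,a}=\mathbb E_{x\sim P_\theta}\big[Q(x_v=\cdot\mid x_{<v})\ \big|\ x_{\mathrm{pa}(v)}=a\big],$$

taking undefined conditionals of $Q$ to be uniform. The chain rule, convexity, and the bound $\mathrm{KL}(p\|q)\ge\sum_c(\sqrt{p_c}-\sqrt{q_c})^2$ give

$$\mathrm{KL}(P_\theta\|Q)\ge\sum_jP_\theta(a_j)\Big(\sqrt{\mu_j(1+\theta_j/2)}-\sqrt{\bar Q_{v_j,a_j}(c_j)}\Big)^2.$$

Let $\hat\theta_j$ be $2(\bar Q_{v_j,a_j}(c_j)/\mu_j-1)$, clipped to $[-1,1]$. It depends only on $Q$ and on parameters at vertices before $v_j$. We obtain

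$$\mathrm{KL}(P_\theta\|Q)\ge\frac1{24}\sum_J\rho_J\sum_{j\in J}w_j(\theta_j-\hat\theta_j)^2.$$

Since $\mathbb E(\theta_j-\hat\theta_j)^2\ge\frac13-2\,\mathbb E\theta_j\hat\theta_j$, it suffices to prove, for each group,

$$\sum_{j\in J}w_j\,\mathbb E\theta_j\hat\theta_j\le W_J/12.\tag{5}$$

*Condition (a).* Write $S=(x^1,\dots,x^n)$. The estimate $\hat\theta_j$ depends on $\theta_j$ only through $S$, so

$$\partial_{\theta_j}\mathbb E[\hat\theta_j\mid\theta]=\sum_i\mathbb E[\hat\theta_j\sigma_j(x^i)\mid\theta].$$

Multiply by $w_j(1-\theta_j^2)$, integrate by parts, and sum over $j$. This gives

$$2\sum_{j\in J}w_j\,\mathbb E\theta_j\hat\theta_j=\sum_i\mathbb EA_i,\qquad A_i=\sum_{j\in J}w_j(1-\theta_j^2)\hat\theta_j\sigma_j(x^i).$$

Define $A'_i$ in the same way, but compute $Q$ after replacing $x^i$ in the sample by a fresh record. Given $\theta$, this output is independent of $x^i$. Hence $\mathbb EA'_i=0$, and condition (a) gives $\mathbb E|A'_i|\le W_J/(24\varepsilon n)$.

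Both variables are bounded by $W_J$ in absolute value. Applying privacy to their positive and negative parts yields

$$\mathbb EA_i\le\sinh(\varepsilon)\,\mathbb E|A'_i|+2\delta W_J\le\frac{W_J}{6n}.$$

Summing over $i$ proves (5).

*Condition (b).* Fix the parameters outside $J$. Couple $S$ with a sample $S^0$ from $P^0$ so that they differ in at most $n\pi$ records in expectation. By group privacy and joint convexity, the KL divergence between the output laws on $S$ and on $S^0$ is at most $\varepsilon n\pi$. The second law does not depend on $\theta_J$. Therefore

$$I(\theta_J;Q\mid\theta_{J^c})\le\varepsilon n\pi.$$

Order $J$ consistently with the vertices. Let $I_j$ be the mutual information between $\theta_j$ and $Q$, given $\theta_{J^c}$ and the earlier parameters of $J$. The chain rule gives $\sum_jI_j\le\varepsilon n\pi$.

The conditioning variables are independent of $\theta_j$, and together with $Q$ they determine $\hat\theta_j$. Pinsker's inequality thus gives $\mathbb E\theta_j\hat\theta_j\le\sqrt{2I_j}$. By Cauchy–Schwarz,

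$$\sum_{j\in J}w_j\,\mathbb E\theta_j\hat\theta_j\le\Big(2\varepsilon n\pi\sum_{j\in J}w_j^2\Big)^{1/2}\le W_J/12.$$

This proves (5) and the lemma. ∎
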